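# DISTILLING THE EFFECT OF A COVARIATE THE TEACHER NEVER SAW: SHARP HORIZON THRESHOLDS FOR SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small clinical cohorts often record a new marker that an established survival model does not use. Such a teacher seems unable to say how the marker's effect varies between patients. We prove that, in a flexible relative-risk model, its survival probabilities can remove the curse of dimensionality for that effect, and we determine exactly how many reporting horizons are needed. For a marker with $m$ levels, the number is $m$ when the effects are ordered and the source prevalence is known. It is $2m-1$ when the effects are ordered and separated but the prevalence is unknown. For unordered effects with known prevalence it is also $2m-1$, unless two sets of levels are equally prevalent, in which case no number suffices. Below the threshold, even an error-free teacher leaves the nonparametric minimax rate unchanged. At the threshold, it gives mean squared error $O(\log n/n)$ in every dimension, without smoothness. We also determine the optimal dependence on teacher error. For a nonparametric increasing marker effect, no finite grid suffices, but exact whole curves give the one-dimensional rate $n^{-2/3}$ up to logarithms.

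## 1 INTRODUCTION

A common reason to build a survival model on a small cohort is that the cohort records something new, such as a genotype, an assay or a treatment. A published model trained on far more patients is often available, but it uses only the established covariates and reports survival at a few horizons. Learning how the new marker interacts with those covariates then appears to be a nonparametric problem that the small cohort must solve alone.

Survival distillation transfers a teacher's predictions without its training records. BayCSD (Anonymous, 2027) compares teacher and student failure probabilities on a grid of horizons while fitting target outcomes in continuous time. Its experiments suggest that probabilities transfer more than risk scores, that coarse grids suffice, and that predictions recover much of the benefit of pooling records. Its information-gain result is local and fixed-dimensional, and it requires the teacher to match each subject's true probabilities. That requirement fails whenever the teacher omits a prognostic marker.

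We study all three questions in this missing-marker setting. A teacher that omits the marker predicts a mixture of survival curves. High-risk members of the mixture fail first, so the shape of the curve reflects the spread of risk among patients who look identical to the teacher. Each horizon supplies one value of a Laplace transform of that risk distribution. The transform is evaluated at unknown points, because the source baseline hazard is unknown. It also does not reveal which marker level carries which risk.

The paper makes four contributions. First, we construct an estimator with a dimension-free oracle inequality under baseline shift and covariate-dependent censoring (Theorem 1). Second, we find the exact number of horizons at which the minimax rate changes, together with the optimal dependence on teacher error (Theorem 2). Third, for separated effects, we show that a teacher that never saw the marker can match, up to a logarithm, the rate of pooling source records that include it (Proposition 1). Fourth, we determine the minimax rate, up to a logarithm, when the marker's effect is itself nonparametric and the teacher reports whole curves (Theorem 3).

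## 2 RELATED WORK

**External models with fewer covariates.** Constrained and empirical likelihood methods use reduced models to improve the estimation of regression parameters (Chatterjee et al., 2016; Huang et al., 2016; Han et al., 2023). Survival distillation uses Kullback–Leibler (KL) penalties on interval probabilities or risk sets (Wang et al., 2025; 2026; Anonymous, 2027). The closest method is that of Jeon et al. (2026). They average a linear Cox student over the new covariates before a KL comparison with the teacher, and they prove a reduction in asymptotic variance. We use the same averaging. In their error-free simulation, relative efficiency is about 2.1 for the shared coefficients and 0.995 for the new one. Zhou (2026) and Kwon & Ham (2026) develop minimax theory for regression assisted by a black box, the latter across feature sets. There a remainder function is still learned from target labels at a nonparametric rate. To our knowledge, neither a dimension-free rate for the omitted covariate's effect nor a threshold in the number of horizons has been established.

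**Mixtures and uncoupled regression.** The Laplace representation of unobserved heterogeneity is classical (Elbers & Ridder, 1982; Heckman & Singer, 1984). Those identification results take the heterogeneity to be independent of the observed covariates. Here its distribution may differ at every covariate value. The fact that $2m-1$ generalized moments determine $m$ atoms belongs to the theory of Chebyshev systems (Karlin & Studden, 1966), whose sign-change method we use. The exponent $1/(2m-1)$ is familiar from mixtures with unknown weights (Heinrich & Kahn, 2018; Wu & Yang, 2020). Our problem also requires labelling the atoms. We show that knowing the weights does not lower the count, whereas knowing their order as well reduces it to $m$. Recovering a monotone function from a marginal law is the idea behind uncoupled isotonic regression (Carpentier & Schlüter, 2016; Rigollet & Weed, 2019). The logarithmic noise term in Theorem 3 parallels the rate of Rigollet and Weed and comes from similar moment matching. The polynomial term arises from the unknown time scale and needs a different argument.

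## 3 SURVIVAL DISTILLATION WITH A NEW MARKER

### 3.1 Target model and reduced teacher

Write $X=(Z,G)$, where $Z\in[0,1]^d$ contains the established covariates and $G\in\mathcal G\subseteq[0,1]$ is the marker. The target cohort contains $n\ge6$ i.i.d. subjects followed until at most time $\tau$, with

$$h(t\mid x)=h_0(t)e^{f(x)},\qquad S(t\mid x)=\exp\{-H_0(t)e^{f(x)}\},\qquad H_0(t)=\int_0^t h_0. \tag{1}$$

We observe $X_i$, the follow-up time $Y_i$ and the event indicator $\Delta_i$. The function $f$ is measurable, $|f|\le B$, and $\Lambda^{-1}\le h_0\le\Lambda$ for some $\Lambda>1$. Given $X$, the censoring time is independent of the event time and is at least $\tau$ with probability at least $c_0\in(0,1)$. The laws of $X$ and of censoring are otherwise arbitrary. For a new target subject $X$, define

$$\mathcal R(\widehat S)=\mathbb E\sup_{t\le\tau}|\widehat S(t\mid X)-S(t\mid X)|^2,\qquad \|u\|_*^2=\operatorname{Var}u(X).$$

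**Marker profiles.** We call $q=f(z,\cdot)$ the profile at $z$. Fix $m\ge2$ and consider either of two cases.

- *Categorical marker.* Here $\mathcal G=\{0,\frac1{m-1},\dots,1\}$. The space $V$ contains all functions on $\mathcal G$, extended to $[0,1]$ by linear interpolation.
- *Continuous marker.* Here $\mathcal G=[0,1]$. The space $V$ contains the polynomials of degree less than $m$.

In both cases $\dim V=m$, and a nonzero element of $V$ changes sign at most $m-1$ times. Let $\|\cdot\|$ be the supremum norm and $\nu$ the uniform law on $\mathcal G$.

**Teacher.** At fixed horizons $0=\tau_0<\tau_1<\dots<\tau_K\le\tau$, the teacher returns a nonincreasing vector $S^e(z)\in(0,1]^K$. It is fixed independently of the target cohort and can be queried at any $z$, including that of a new subject. Let $A_k$ be the unknown source cumulative baseline hazard at $\tau_k$, with $A_0=0$. We assume that $A$ lies in

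$$\mathcal A=\{A:\ \Lambda^{-1}\le (A_k-A_{k-1})/(\tau_k-\tau_{k-1})\le\Lambda\text{ for all }k\}.$$

No relation between $A$ and $h_0$ is required. If the source law of $G$ given $Z=z$, which we call the prevalence, is $\pi$, then the correct reduced predictions are

$$\Psi_{A,k}(q,\pi)=\int\exp\{-A_ke^{q(g)}\}\,\pi(dg),\qquad k=1,\dots,K. \tag{2}$$

A pair $\theta=(q,\pi)$ is *admissible* if $q\in V$, $\|q\|\le B$, $\pi\ge c_0\nu$, and it meets the conditions of the chosen regime in Table 1. A prevalence is *resolving* if distinct subsets of $\mathcal G$ have distinct probabilities.

**Table 1: Horizon thresholds $K^\star$ and error moduli $\omega$.** At $\gamma=0$, the first modulus is $\varepsilon^{1/m}$.

| Regime | Marker | Profile | Source prevalence | $K^\star$ | $\omega(\varepsilon)$ |
|---|---|---|---|---|---|
| (O) Ordered | either | slope $\ge\gamma$, with $\gamma\in[0,B]$ | known function of $z$ | $m$ | $\min\{\varepsilon^{1/m},\varepsilon/\gamma^{m-1}\}$ |
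| (U) Unknown prevalence | categorical | slope $\ge\gamma$, with $\gamma\in(0,B]$ fixed | unknown function of $z$ | $2m-1$ | $\varepsilon$ |
| (F) Free effects | categorical | unrestricted | known, constant, resolving | $2m-1$ | $\varepsilon^{1/(2m-1)}$ |
| (F) Free effects | categorical | unrestricted | known, constant, not resolving | $\infty$ | none |

The teacher is *$\varepsilon$-accurate for $f$* if there are $A\in\mathcal A$ and measurable prevalences $\pi_z$ such that every $(f(z,\cdot),\pi_z)$ is admissible and

$$\mathbb E\,\big|S^e(Z)-\Psi_A(f(Z,\cdot),\pi_Z)\big|^2\le\varepsilon^2. \tag{3}$$

The expectation uses the target law of $Z$.

Positive constants $c,C$ may change between lines. They depend on $B,\Lambda,c_0,\tau,m$ and the horizons, on $\gamma$ in (U), and on $\pi$ in (F). In (O) they are uniform in $\gamma$, except where $\gamma$ is explicitly held fixed.

### 3.2 Marginal interval KL distillation

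Set $S_0^e=\Psi_{A,0}=1$, and define the conditional failure probabilities

$$p_k^e(z)=1-\frac{S_k^e(z)}{S^e_{k-1}(z)},\qquad p_k(\theta,A)=1-\frac{\Psi_{A,k}(\theta)}{\Psi_{A,k-1}(\theta)}.$$

We use the interval divergence of BayCSD, without its censoring mask and after averaging the student over the marker:

$$Q_z(\theta;A)=\sum_{k=1}^K D_{\rm KL}\big[\operatorname{Bern}\{p_k^e(z)\}\,\big\|\,\operatorname{Bern}\{p_k(\theta,A)\}\big]. \tag{4}$$

Let $\Theta_z$ be the compact set of admissible pairs at $z$, with $\gamma$ replaced by zero. Let $f_A(z,\cdot)$ be the profile of a measurably chosen minimizer of (4) over $\Theta_z$. Each trial value of $A$ thus produces a complete risk function $f_A$, using neither target outcomes nor the value of $\gamma$.

### 3.3 Target-guided selection

Split the target cohort into three nearly equal parts.

1. On the first part, fit any target-only learner $\widehat f_0$ bounded by $B$, such as a clipped neural network. The candidates are $\widehat f_0$ and the functions $f_A$, where $A$ ranges over an $n^{-m}$-net of $\mathcal A$ with at most $Cn^{mK}$ points.
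2. Divide the second part into disjoint pairs, with covariates $(X,X')$. Let $W$ indicate that the earlier follow-up time is an observed failure, and let $I$ indicate that it belongs to the first member. With $\sigma(x)=1/(1+e^{-x})$, choose the candidate $\widehat f$ that minimizes the average of
$$\ell(u)=W\,[I-\sigma\{u(X)-u(X')\}]^2.$$
3. On the third part, compute the Breslow estimator and the prediction
$$\widehat H(t)=\sum_{i:\,Y_i\le t}\frac{\Delta_i}{\sum_{j:\,Y_j\ge Y_i}e^{\widehat f(X_j)}},\qquad \widehat S(t\mid x)=\exp\{-\widehat H(t)e^{\widehat f(x)}\}.$$

Step 2 uses the usual cancellation of the baseline hazard within a risk set of size two. Target follow-up is never grouped.

### 3.4 Statistical properties of borrowing

Proofs are in Appendices A and B.

**Theorem 1 (Dimension-free borrowing).** *Suppose $K\ge K^\star$. Let the target follow (1), and let the teacher be $\varepsilon$-accurate for a function $f^\circ$, possibly different from $f$. Then*

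$$\mathcal R(\widehat S)\le C\Big[\min\big\{\mathbb E\|\widehat f_0-f\|_*^2,\ \ \|f^\circ-f\|_*^2+\omega(\varepsilon)^2\big\}+\frac{\log n}{n}\Big].$$

*The constant does not depend on $d$ or on the law of $X$.*

The estimator does not use $\varepsilon$. The first term in the minimum protects against an arbitrarily poor teacher. With an exact teacher for $f$, the risk is $O(\log n/n)$, even if the marker's effect is merely measurable in $z$.

To compare with the best possible estimator, fix $s,L>0$. Call $f$ *$s$-Hölder* if, for each $g$, the partial derivatives of $f(\cdot,g)$ of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal R_n^\star(K,\varepsilon)$ be the minimax risk over all target laws with $s$-Hölder $f$ and all teachers that are $\varepsilon$-accurate for $f$. Estimators receive the whole function $S^e$, and the prevalence when it is known. Put

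$$r_n=n^{-2s/(2s+d)}.$$

In statements about this class, constants may also depend on $s,L,d$.

**Theorem 2 (Horizon threshold and minimax rates).** *In every regime of Table 1, the following hold.*

*(i) If $K<K^\star$, then for every $\varepsilon\ge0$,*
$$c\,r_n\le\mathcal R_n^\star(K,\varepsilon)\le C\,r_n.$$
*The upper bound is attained without the teacher.*

*(ii) If $K\ge K^\star$, then for every $\varepsilon\ge0$,*
$$c\Big[\min\{\omega(\varepsilon)^2,r_n\}+\frac1n\Big]\le\mathcal R_n^\star(K,\varepsilon)\le C\Big[\min\{\omega(\varepsilon)^2,r_n\}+\frac{\log n}n\Big].$$

*The lower bounds hold even when the source and target populations are identical and there is no censoring before $\tau$.*

**One horizon changes the rate.** Consider a binary risk factor whose effect is bounded away from zero and whose prevalence is unknown. Exact one- and three-year predictions leave the rate at $r_n$. Adding the five-year prediction gives $1/n$, up to a logarithm. No further fixed number of horizons improves the dependence on $\varepsilon$.

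**Balanced allocation hides the effect.** Let $G$ be a randomized treatment that may help some patients and harm others. Under 2:1 allocation in the source, three exact treatment-blind predictions give a nearly parametric rate. Under 1:1 allocation, no number of horizons improves on $r_n$.

**Probabilities transfer more than a score.** If the teacher sees every covariate, an exact risk score already gives risk $O(1/n)$ by Lemma 2. With a missing marker this fails. In regime (O), the proof of part (i) applies to any fewer than $m$ fixed smooth summaries of the profile. A single such summary, for example a restricted mean or a one-horizon risk score, therefore cannot improve the minimax rate.

## 4 POOLED RECORDS AND WHOLE CURVES

### 4.1 Recovery of pooled information

Anonymous (2027) measures distillation against a fit to pooled records. We use a stronger reference, in which the source records also contain the marker.

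**Proposition 1 (Predictions match complete records).** *Consider (U), or (O) with fixed $\gamma>0$. Let $K\ge K^\star$, and let an independent source cohort of size $N\ge n$ share the $s$-Hölder function $f$.*

*(i) If a teacher fitted to the source has error satisfying $\mathbb E\varepsilon^2\le Cr_N$, then*
$$\mathcal R(\widehat S)\le C(r_N+\log n/n).$$

*(ii) Every estimator given the target cohort and all source records, including $G$, has worst-case risk at least $c(r_N+1/n)$.*

The hypothesis in (i) is the ordinary regression rate. A teacher fitted without $G$ attains it when source follow-up is complete through $\tau$, the prevalence is constant, and $Z$ has the same law in both cohorts. Part (ii) is proved within that same setting.

Separation matters for this conclusion. In (O) with $\gamma=0$, Theorem 2 shows that the guarantee $\varepsilon^2=r_N$ improves the target-only rate only when $N/n^m\to\infty$.

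### 4.2 Nonparametric marker effects

We now drop the space $V$. Let $\mathcal G=[0,1]$ and let the source prevalence be uniform, as when $G$ is a conditional percentile. Fix $0<\gamma<\min(\bar\gamma,B)$. Allow every measurable $f$ with $|f|\le B$ and

$$\gamma(g'-g)\le f(z,g')-f(z,g)\le\bar\gamma(g'-g)\qquad(g<g'). \tag{5}$$

There is no smoothness condition in $z$. Suppose that the teacher reports whole curves satisfying

$$\sup_{z,\ t\le\tau}\Big|S^e(t\mid z)-\int_0^1\exp\{-A(t)e^{f(z,g)}\}\,dg\Big|\le\varepsilon, \tag{6}$$

where $A$ is the integral of an unknown hazard with values in $[\Lambda^{-1},\Lambda]$. Define $\lambda(\varepsilon)=\log\log(1/\varepsilon)/\log(1/\varepsilon)$ and $\lambda(0)=0$.

**Theorem 3 (Whole curves reduce the problem to one dimension).** *For $0\le\varepsilon\le1/20$, the minimax risk under (1), (5) and (6) lies between*

$$c\{n^{-2/3}+\lambda(\varepsilon)^2\}\qquad\text{and}\qquad C\{(\log n/n)^{2/3}+\lambda(\varepsilon)^2\}.$$

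*The constants may depend on $\gamma$ and $\bar\gamma$ but not on $d$. If the teacher instead reports any fixed finite set of horizons, the minimax risk is bounded away from zero as $n\to\infty$, even for $\varepsilon=0$.*

The term $\lambda(\varepsilon)$ shows that inversion is severely unstable. It is therefore notable that the unknown function $A$ costs only a polynomial rate. The proof never estimates $A$ and then inverts. It shows that the risk functions consistent with the teacher are approximated, to accuracy $1/J$, by a family defined through polynomial inequalities in $J$ unknowns. The complexity of such a family does not depend on its conditioning.

## 5 DISCUSSION

A survival teacher carries information about covariates it has never observed. The reporting grid and the structure of the marker determine whether that information changes the learning rate, and Theorem 2 locates the transition exactly.

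The gain relies on proportional hazards given $(Z,G)$ and on a risk function that is approximately shared between populations. The results concern rates. We expect large constants when $m$ is large or cumulative hazards are small, and we have not evaluated the method on data. A logarithmic gap remains in the terms involving $n$. The estimator in Theorem 3 is not claimed to be computationally efficient, and its polynomial rate requires an essentially exact teacher. Posterior coverage under the marginal criterion remains open.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI model. It has not been independently verified.

## REFERENCES

P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

Anonymous. Uncertainty-aware survival distillation for flexible continuous-time relative risk models. Submitted to ICLR, 2027.

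A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

A. Carpentier and T. Schlüter. Learning relationships between data obtained independently. *AISTATS*, 2016.

N. Chatterjee, Y.-H. Chen, P. Maas, and R. J. Carroll. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *JASA*, 111, 2016.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

C. Elbers and G. Ridder. True and spurious duration dependence: The identifiability of the proportional hazard model. *Review of Economic Studies*, 49, 1982.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

P. Han, J. M. G. Taylor, and B. Mukherjee. Integrating information from existing risk prediction models with no model details. *Canadian Journal of Statistics*, 51, 2023.

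J. Heckman and B. Singer. The identifiability of the proportional hazard model. *Review of Economic Studies*, 51, 1984.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

C.-Y. Huang, J. Qin, and H.-T. Tsai. Efficient estimation of the Cox model with auxiliary subgroup survival information. *JASA*, 111, 2016.

Y. Jeon, Y. Huang, H. J. Kim, S. Halabi, and M.-O. Kim. External risk prediction informed Bayesian survival analysis. arXiv:2608.28887, 2026.

S. Karlin and W. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

O.-R. Kwon and D. Ham. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.

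T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8, 2019.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

D. Wang, W. Ye, R. Sung, H. Jiang, J. M. G. Taylor, L. Ly, and K. He. Kullback-Leibler-based discrete failure time models for integration of published prediction models with new time-to-event dataset. *Annals of Applied Statistics*, 19, 2025.

D. Wang, W. Ye, J. Zhu, G. Xu, W. Tang, M. Zawistowski, L. G. Fritsche, and K. He. Incorporating external risk information with the Cox model under population heterogeneity: Applications to trans-ancestry polygenic hazard scores. *JRSS Series A*, 2026.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

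Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

Y. Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.

## A METHOD DETAILS

### A.1 The marginal criterion

**Lemma 1.** *For $A\in\mathcal A$ and $\theta\in\Theta_z$,*
$$c|S^e(z)-\Psi_A(\theta)|^2\le Q_z(\theta;A)\le C|S^e(z)-\Psi_A(\theta)|^2.$$

*Proof.* The probability $p_k$ is a weighted average of $1-\exp\{-(A_k-A_{k-1})e^{q(g)}\}$, so it lies in $[c,1-c]$. The Bernoulli divergence from $a$ to $p$ lies between $2(a-p)^2$ and $(a-p)^2/\{p(1-p)\}$. Hence $Q_z$ is comparable to $\sum_k(p_k^e-p_k)^2$.

Survival probabilities are products of interval survival probabilities, so $|S_k^e-\Psi_k|\le\sum_j|p_j^e-p_j|$. Conversely, $S_k^e\le S_{k-1}^e$ gives

$$|p_k^e-p_k|\le\frac{|S_k^e-\Psi_k|+|S_{k-1}^e-\Psi_{k-1}|}{\Psi_{k-1}},$$

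and $\Psi_{k-1}\ge c$. ∎

### A.2 Selection and baseline estimation

**Lemma 2.** *For fixed candidates $f_1,\dots,f_M$ bounded by $B$, steps 2 and 3 satisfy*
$$\mathbb E\|\widehat f-f\|_*^2+\mathcal R(\widehat S)\le C\Big\{\min_j\|f_j-f\|_*^2+\frac{\log(2M)}n\Big\}.$$

*Proof.* **Selection.** For one pair, conditional independence of censoring gives

$$P(W=1,I=1\mid X,X')=e^{f(X)}\int_0^\tau h_0(t)P(Y\ge t\mid X)P(Y'\ge t\mid X')\,dt.$$

The formula for $I=0$ has $e^{f(X')}$ in front. Therefore $P(W=1\mid X,X')\ge c$ and

$$P(I=1\mid W=1,X,X')=\sigma\{f(X)-f(X')\}.$$

Let $\xi_j=\ell(f_j)-\ell(f)$. Its mean is

$$e_j=\mathbb E\,W\big[\sigma\{f_j(X)-f_j(X')\}-\sigma\{f(X)-f(X')\}\big]^2.$$

This is comparable to $\|f_j-f\|_*^2$, because $\sigma'$ is bounded above and away from zero on $[-2B,2B]$. Also $|\xi_j|\le1$ and $\mathbb E\xi_j^2\le4e_j$. By Bernstein's inequality, with probability at least $1-2Me^{-y}$, all the sample means satisfy $|\bar\xi_j-e_j|\le e_j/2+Cy/n$. On this event the selected candidate has excess loss at most $3\min_je_j+Cy/n$. Integrating over $y$ bounds $\mathbb E\|\widehat f-f\|_*^2$ as claimed.

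**Baseline.** Condition on $\widehat f$ and put $a=\mathbb E(f-\widehat f)(X)$. In the third part of the cohort, let $R(t)$ be the number at risk and let $D_u(t)=\sum_i\mathbf 1\{Y_i\ge t\}e^{u(X_i)}$. With the convention $0/0=0$, the process

$$\Xi(t)=\widehat H(t)-\int_0^t(D_f/D_{\widehat f})\,h_0$$

is a martingale with predictable variation $\int_0^tD_fh_0/D_{\widehat f}^2$ (Andersen et al., 1993). The count $R(t)$ is binomial with success probability at least $c$, so $\mathbb E[\mathbf 1\{R(t)>0\}/R(t)]\le C/n$. Doob's inequality gives $\mathbb E\sup_t\Xi(t)^2\le C/n$.

Outside an event of probability at most $e^{-cn}$, we have $R(\tau)\ge cn$. Then, for all $t\le\tau$,

$$\big|D_f(t)/D_{\widehat f}(t)-e^a\big|\le\frac Cn\sum_i|f(X_i)-\widehat f(X_i)-a|.$$

The right side has second moment at most $C\|\widehat f-f\|_*^2$. Finally,

$$|\widehat S(t\mid x)-S(t\mid x)|\le C|\widehat H(t)-e^aH_0(t)|+C|f(x)-\widehat f(x)-a|,$$

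and the loss is at most one on the exceptional event. The conditional risk is thus at most $C(\|\widehat f-f\|_*^2+1/n)$. ∎

## B STATISTICAL PROPERTIES AND PROOFS

### B.1 Exponential polynomials

Write $u_k(x)=\exp(-A_ke^x)$. A nontrivial real combination of $r+1$ exponentials with distinct real exponents has at most $r$ real zeros, counted with multiplicity (Karlin & Studden, 1966). Substituting $y=e^x$ gives two consequences.

- **(E1)** Every Hermite interpolation problem with $r+1$ conditions has a unique solution in $\operatorname{span}(1,u_1,\dots,u_r)$.
- **(E2)** A nontrivial combination of $u_1',\dots,u_{r+1}'$ has at most $r$ zeros, counted with multiplicity.

**Lemma 3.** *Let $A\in\mathcal A$, $0\le r<K$, and $x_1,\dots,x_r\in[-B,B]$, with repetitions allowed. There is $P=\sum_kb_ku_k$ with $|b|=1$ such that*
$$P'(x)=\kappa(x)\prod_{j=1}^r(x-x_j),\qquad \kappa\ge c\ \text{ on }[-B,B].$$

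*Proof.* Using only $u_1,\dots,u_{r+1}$, choose a unit vector $b$ for which the divided differences $P'[x_1,\dots,x_j]$ vanish for $j\le r$. The factorization then holds with $\kappa(x)=P'[x_1,\dots,x_r,x]$. By (E2), this never vanishes. It is jointly continuous on the compact set of all $(A,b,x_1,\dots,x_r,x)$ satisfying the constraints. Hence $|\kappa|\ge c$, and we change the sign of $b$ if necessary. ∎

### B.2 Recovering a labelled profile

**Lemma 4.** *Let $K\ge K^\star$ and $A\in\mathcal A$. If $\theta=(q,\pi)$ is admissible at $z$ and $\tilde\theta=(\tilde q,\tilde\pi)\in\Theta_z$, then*
$$\|q-\tilde q\|\le C\omega(\zeta),\qquad \zeta=|\Psi_A(\theta)-\Psi_A(\tilde\theta)|.$$

*Proof.* Put $v=q-\tilde q$ and assume $v\ne0$. In (O) and (F) we have $\tilde\pi=\pi$, so every $P$ from Lemma 3 satisfies

$$\Big|\int\{P(q)-P(\tilde q)\}\,d\pi\Big|\le\zeta. \tag{7}$$

**Regime (O).** Choose zeros $g_1,\dots,g_r$ of $v$, with $r\le m-1$, such that $v(g)\prod_j(g-g_j)$ does not change sign on $[0,1]$. Apply Lemma 3 at the points $x_j=q(g_j)=\tilde q(g_j)$. With $q_t=\tilde q+tv$, the integral in (7) equals

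$$\int\!\!\int_0^1 v(g)\,\kappa(q_t(g))\prod_j\{q_t(g)-x_j\}\,dt\,\pi(dg). \tag{8}$$

Both profiles are nondecreasing, so $q_t(g)-x_j$ is zero or has the sign of $g-g_j$. The integrand therefore does not change sign.

Choose $g^*\in\mathcal G$ with $|v(g^*)|=\|v\|$. Since $V$ is finite-dimensional, $v$ has Lipschitz constant at most $C_m\|v\|$. The set $\{g\in\mathcal G:|g-g^*|\le1/(2C_m)\}$ has $\pi$-measure at least $c$. On this set $|v(g)|\ge\|v\|/2$, and consequently $|g-g_j|\ge1/(2C_m)$ for every $j$. For such $g$ and $t\in[1/3,2/3]$,

$$|q_t(g)-x_j|\ge\frac{|q(g)-x_j|+|\tilde q(g)-x_j|}3\ge\frac{\max\{\gamma|g-g_j|,|v(g)|\}}3\ge c(\gamma+\|v\|).$$

Since $\gamma+\|v\|\le3B$, equations (7) and (8) give

$$\zeta\ge c\|v\|(\gamma+\|v\|)^{m-1}.$$

This implies both bounds in $\omega$.

**Regime (F), with resolving prevalence.** Let $D(x)=\pi(q\le x)-\pi(\tilde q\le x)$. This step function has at most $2m$ jumps and vanishes outside $[-B,B]$. It therefore changes sign at most $2m-2$ times. Choose $x_1,\dots,x_r\in[-B,B]$, with $r\le2m-2$, such that $D(x)\prod_j(x-x_j)$ does not change sign. Lemma 3 and integration by parts in (7) give

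$$\zeta\ge c\int|D(x)|\prod_j|x-x_j|\,dx.$$

Take $g^*\in\mathcal G$ with $|v(g^*)|=\|v\|$. For $x$ strictly between $q(g^*)$ and $\tilde q(g^*)$, the subsets $\{q\le x\}$ and $\{\tilde q\le x\}$ of $\mathcal G$ differ. Because $\pi$ is resolving, $|D(x)|\ge c$ there. At least half of this interval lies at distance $\|v\|/(8m)$ or more from every $x_j$. Hence $\zeta\ge c\|v\|^{2m-1}$.

**Regime (U).** We show that $|\theta-\tilde\theta|\le C\zeta$. Otherwise there are $A^{(l)},\theta_l,\tilde\theta_l$ with $\zeta_l/|\theta_l-\tilde\theta_l|\to0$. Pass to convergent subsequences. Their limits satisfy $\Psi_A(\theta)=\Psi_A(\tilde\theta)$.

The laws of $q$ under $\pi$ and of $\tilde q$ under $\tilde\pi$ have at most $2m$ atoms between them, and they give equal integrals to $1,u_1,\dots,u_{2m-1}$. By (E1), they coincide. Since $q$ is strictly increasing, $\tilde q$ is nondecreasing, and the weights are positive, it follows that $\theta=\tilde\theta$.

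Along a further subsequence, $(\theta_l-\tilde\theta_l)/|\theta_l-\tilde\theta_l|$ converges to a unit vector $(\dot q,\dot\pi)$. This vector lies in the kernel of the derivative of $\Psi_A$ at $\theta$, and $\sum_g\dot\pi_g=0$. Thus

$$\sum_g\{\dot\pi_gP(q(g))+\pi_g\dot q(g)P'(q(g))\}=0\quad\text{for all }P\in\operatorname{span}(1,u_1,\dots,u_{2m-1}). \tag{9}$$

By (E1), the values and derivatives of $P$ at these $m$ points can be prescribed freely. Hence $(\dot q,\dot\pi)=0$, a contradiction. ∎

### B.3 Upper bounds

**Proof of Theorem 1.** Let $A$ and $\theta_z=(f^\circ(z,\cdot),\pi_z)$ satisfy (3), and put $e(z)=|S^e(z)-\Psi_A(\theta_z)|$. Choose a net point $A'$ within $n^{-m}$ of $A$. Then

$$|S^e(z)-\Psi_{A'}(\theta_z)|\le e(z)+Cn^{-m}.$$

By Lemma 1, the minimizer of $Q_z(\cdot\,;A')$ satisfies the same bound up to a constant factor. The triangle inequality and Lemma 4, applied at $A'$, give

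$$\|f_{A'}(z,\cdot)-f^\circ(z,\cdot)\|\le C\{\omega(e(z))+\omega(n^{-m})\}.$$

Here we used that $\omega$ is increasing and concave with $\omega(0)=0$. In every regime, $y\mapsto\omega(\sqrt y)^2$ is also concave, and $\omega(n^{-m})^2\le1/n$. Jensen's inequality yields

$$\|f_{A'}-f^\circ\|_*^2\le C\{\omega(\varepsilon)^2+1/n\}.$$

Apply Lemma 2 conditionally on the first part of the cohort, with $\log(2M)\le C\log n$. ∎

**Upper bounds in Theorem 2.** A profile is determined linearly by its values at $m$ points of $\mathcal G$. The bounded Hölder class therefore has a supremum-norm $\delta$-net of log-cardinality at most $C\delta^{-d/s}$ (Kolmogorov & Tikhomirov, 1959). Lemma 2 with $\delta^2=r_n$ proves the upper bound in (i). Using the same selection rule on the first part of the cohort to define $\widehat f_0$, Theorem 1 proves the upper bound in (ii). ∎

### B.4 Lower bounds in Theorem 2

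We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose laws are indexed by $\{0,1\}^M$ and neighbouring laws have KL divergence at most $\alpha$. Then every estimator of the index has worst-case expected Hamming error at least $Me^{-\alpha}/4$.

Take $Z$ uniform, both baseline hazards equal to one, and no censoring before $\tau$. Thus $A_k=\tau_k$. In regime (O), take $\pi_z=\nu$.

**Lemma 5.** *Let $\theta^i(y)=(q^i(y),\pi^i(y))$, for $i\in\{0,1\}$ and $y\in[0,1]$, be smooth admissible paths with $\theta^0(0)=\theta^1(0)$. Suppose that their derivatives of orders $1,\dots,\lceil s\rceil$ are bounded by $C\delta$, and that*

$$\|q^1(1)-q^0(1)\|\ge c\delta,\qquad \sup_y|\Psi_A(\theta^1(y))-\Psi_A(\theta^0(y))|\le\varepsilon.$$

*If $\delta^2/r_n$ is at most a sufficiently small constant, then $\mathcal R_n^\star(K,\varepsilon)\ge c\delta^2$.*

*Proof.* Let $\phi:[0,1]^d\to[0,1]$ be smooth, supported in the interior, and equal to one on a central cube. Partition $[0,1]^d$ into cubes of side $h$ with corners $z_j$. Given bits $(i_j)$, define on cube $j$

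$$(f(z,\cdot),\pi_z)=\theta^{i_j}\big(\phi((z-z_j)/h)\big),$$

and let $G$ given $Z=z$ have law $\pi_z$ in both populations. The Hölder constant is at most $C\delta h^{-s}$. It is therefore at most $L$ for a suitable $h\asymp\delta^{1/s}$ with $1/h$ an integer. The exact teacher for the all-zero index is $\varepsilon$-accurate for every index, so we use this one teacher throughout.

Changing one bit changes the log hazards and the prevalences by at most $C\delta$, on a set of probability $h^d$. Hazards and prevalence densities are bounded above and below. Neighbouring sample laws thus have divergence at most $Cnh^d\delta^2\le C$.

By equivalence of norms on $V$, the two versions of $S(\tau\mid\cdot)$ on each cube differ by at least $ch^d\delta^2$ in squared $L^2(dz\times\nu)$ distance. Decode each bit by the version nearer to $\widehat S$. Since $\pi_z\ge c_0\nu$, each wrong bit contributes at least $ch^d\delta^2$ to the loss. Assouad's lemma completes the proof. ∎

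For $K<K^\star$, we construct such paths with $\varepsilon=0$ for every small $\delta$, and then take $\delta=c\sqrt{r_n}$. For $K\ge K^\star$, we construct them for every small $\delta\le c\omega(\varepsilon)$, and then take $\delta=c\min\{\omega(\varepsilon),\sqrt{r_n}\}$.

We repeatedly use one fact. A smooth map from an open set into a Euclidean space of smaller dimension is constant along some regular curve. This follows from the constant-rank theorem at a point of maximal rank. After shortening and reparametrizing, the curve $\Gamma:[0,1]\to$ (the open set) satisfies $|\Gamma(t)-\Gamma(0)|\ge ct$.

**Regime (O), $K<m$.** The profiles with slope greater than $B$ and norm less than $B$ form an open subset of $V$ containing $\frac32B(g-\frac12)$. Choose a curve $\Gamma$ in this set along which $\Psi_A(\cdot,\nu)$ is constant. Take $q^0(y)=\Gamma(0)$ and $q^1(y)=\Gamma(\delta y)$. Only the smoothness of $\Psi_A$ was used, which justifies the remark on scores in Section 3.4.

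**Regime (O), $K\ge m$.** Among the profiles with slope greater than $2/3$ and norm less than $2/3$, choose a curve $\Gamma$ along which $\int q^j\,d\nu$ is constant for $j=1,\dots,m-1$. Put $r=\frac32\max(\gamma,\delta)$ and

$$q^0(y)=r\Gamma(0),\qquad q^1(y)=r\Gamma(\delta y/r).$$

For $\delta\le B$, these paths are admissible and meet the derivative and separation conditions of Lemma 5.

Expand $u_k$ at zero through degree $m-1$. The polynomial part has the same integral on both paths. The remainder has derivative at most $Cr^{m-1}$ on $[-r,r]$. The predictions therefore differ by at most

$$Cr^{m-1}\delta\le C\max(\delta\gamma^{m-1},\delta^m).$$

This is at most $\varepsilon$ when $\delta\le c\omega(\varepsilon)$.

**Regime (U), $K\le2m-2$.** Add further distinct positive values $A_k$ so that $K=2m-2$. The admissible pairs contain an open set of dimension $2m-1$, so $\Psi_A$ is constant along a regular curve $\Gamma$ in that set. Its initial tangent $(\dot q,\dot\pi)$ satisfies the identity in (9) for all $P\in\operatorname{span}(1,u_1,\dots,u_{2m-2})$. If $\dot q=0$, interpolation at $m$ points would force $\dot\pi=0$. Hence $\dot q\ne0$, and the paths $\Gamma(0)$ and $\Gamma(\delta y)$ work for small $\delta$.

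**Regime (U), $K\ge2m-1$.** Take $\pi=\nu$, the fixed profile $q^0=B(g-\frac12)$, and $q^1(y)=q^0+\delta y$. The predictions differ by at most $C\delta$.

**Regime (F), prevalence not resolving.** Take two distinct sets of equal probability and remove their intersection. This leaves disjoint nonempty sets $E_0,E_1$ of equal probability. The profiles $q^i(y)=\delta y\mathbf 1_{E_i}$ have the same law, so their predictions agree at every time.

**Regime (F), resolving prevalence: matching moments.** We first construct distinct profiles $v^0,v^1$ whose moments under the same $\pi$ agree through order $2m-2$.

The prevalences are distinct, so list them as $\pi_1<\dots<\pi_m$. Let $w_1,\dots,w_{2m}$ have magnitudes

$$\pi_1,\dots,\pi_m,\pi_m,\dots,\pi_1$$

and alternating signs starting with $+$. Each prevalence occurs once with each sign. By induction, the partial sums $D_j=w_1+\dots+w_j$ satisfy $(-1)^{j-1}D_j\in(0,\pi_j]$ for $j\le m$. Also $D_{2m-j}=D_j$ and $D_{2m}=0$. Thus $(D_1,\dots,D_{2m-1})$ belongs to the convex cone $\mathcal C$ of vectors with strictly alternating signs starting with $+$.

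We claim that every vector in $\mathcal C$ admits nodes $0=x_1<\dots<x_{2m}=1$ such that the step function equal to $D_j$ on $(x_j,x_{j+1})$ is orthogonal to all polynomials of degree at most $2m-3$. Note that a nonzero step function with this orthogonality has at least $2m-2$ sign changes. Otherwise a polynomial with the same sign changes would have nonzero inner product with it. The set of vectors that admit nodes has three properties.

- *It is nonempty.* For equally spaced nodes, the $2m-2$ linear conditions on $2m-1$ heights have a nonzero solution. That solution must alternate strictly.
- *It is open.* The Jacobian in the interior nodes has entries $(D_{j-1}-D_j)x_j^i$, for $0\le i\le2m-3$ and $2\le j\le2m-1$. It is a Vandermonde matrix times an invertible diagonal matrix, so the implicit function theorem applies.
- *It is closed in $\mathcal C$.* A subsequential limit of nodes gives a nonzero orthogonal step function. This function needs $2m-2$ sign changes, so no interval can collapse.

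Since $\mathcal C$ is connected, the claim follows. Summation by parts now gives

$$\sum_lw_lx_l^j=0,\qquad j=0,\dots,2m-2. \tag{10}$$

For each marker level, let $v^0$ take the node where its prevalence has positive sign, and let $v^1$ take the node where it has negative sign. Then $v^0\ne v^1$, and (10) says that their moments agree.

**Regime (F), resolving prevalence: the paths.** If $K\ge2m-1$, take $q^i(y)=\delta yv^i$. By (10) and Taylor's theorem, the predictions differ by at most $C\delta^{2m-1}$.

If $K\le2m-2$, again enlarge $K$ to $2m-2$. By (E1), $\operatorname{span}(1,u_1,\dots,u_K)$ has a basis $1,P_1,\dots,P_K$ with $P_j(x)=x^j+O(x^{K+1})$ at zero. The functions

$$\Phi_j(r,x)=r^{-j}\sum_lw_lP_j(rx_l),\qquad j=1,\dots,K,$$

extend analytically to $r=0$, where they vanish at our nodes by (10). Their Jacobian in the interior nodes is $(jw_lx_l^{j-1})$, which is invertible. The implicit function theorem gives smooth nodes $x_l(r)$ with $\Phi(r,x(r))=0$, and corresponding profiles $v^i(r)$. The paths $q^i(y)=\delta y\,v^i(\delta y)$ have exactly equal predictions and satisfy Lemma 5 for small $\delta$.

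**The term $1/n$.** Fix an admissible profile that does not depend on $z$. Compare $h_0=1$ with the hazard obtained by adding $c/\sqrt n$ on $(0,\tau_1/2]$ and subtracting it on $(\tau_1/2,\tau_1]$. The teacher is unchanged, the sample KL divergence is bounded, and $S(\tau_1/2\mid x)$ changes by at least $c/\sqrt n$. Assouad's lemma with $M=1$ gives the lower bound $c/n$. This completes the proof of Theorem 2. ∎

### B.5 Recovery of pooled information

Part (i) of Proposition 1 follows by conditioning on the teacher in Theorem 1, since $\omega(\varepsilon)\le C\varepsilon$.

We next verify the stated example of a teacher. Under the conditions following the proposition, each regression function $P(T>\tau_k\mid Z=z)$, where $T$ is the source event time, lies in a fixed Hölder ball. Least squares over a $\sqrt{r_N}$-net has mean squared error at most $Cr_N$, by the Bernstein argument in Lemma 2. Project the fitted vector onto the convex set of nonincreasing vectors in $[\exp(-\Lambda\tau e^B),1]^K$. This produces a valid teacher without increasing the error.

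For part (ii), repeat the proof of Lemma 5 with $n+N$ complete records and no teacher. Use $\pi=\nu$ and the paths $B(g-\frac12)$ and $B(g-\frac12)+\delta y$. This gives the bound $cr_{n+N}\ge cr_N$. Perturbing only the target baseline, as at the end of Appendix B.4, gives $c/n$. ∎

### B.6 Whole-curve teachers

We prove Theorem 3.

**Removing the unknown time scale.** Using only the teacher, choose any $(f^\circ,A^\circ)$ in the class that satisfies (6). Define

$$\mathcal L_z(a)=\int_0^1\exp\{-ae^{f(z,g)}\}\,dg,$$

and define $\mathcal L_z^\circ$ in the same way from $f^\circ$. With $\tilde\psi=A^\circ\circ A^{-1}$, condition (6) gives

$$|\mathcal L_z-\mathcal L_z^\circ\circ\tilde\psi|\le2\varepsilon\quad\text{on }[0,\tau/\Lambda],\text{ for every }z. \tag{11}$$

All these transforms are entire and uniformly bounded on bounded sets. At zero they equal one and have derivative at most $-e^{-B}$. Fix a point $z_0$. By the inverse function theorem, $\psi=(\mathcal L_{z_0}^\circ)^{-1}\circ\mathcal L_{z_0}$ is holomorphic and bounded by $C$ on a disc of constant radius $\rho\le\tau/\Lambda$, with $\psi(0)=0$. Applying (11) at $z_0$ gives $|\psi-\tilde\psi|\le C\varepsilon$ on $[0,\rho]$.

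Hence $E_z=\mathcal L_z-\mathcal L_z^\circ\circ\psi$ is bounded by $C$ on the disc and by $C\varepsilon$ on $[0,\rho]$. The two-constants theorem (Ransford, 1995) bounds $|E_z(a)|$ by $C\varepsilon^{w(a)}$, where $w$ is the harmonic measure of this segment in the slit disc. Since $w\ge c$ for $|a|\le\rho/2$, Cauchy's estimate gives

$$|E_z^{(j)}(0)|\le C^{j+1}j!\,\varepsilon^c. \tag{12}$$

**A polynomial parametrization.** Let $J$ be the integer part of $\min\{(n/\log n)^{1/3},c_1/\lambda(\varepsilon)\}$, for a small constant $c_1$. We may assume that $J$ exceeds a large constant, since otherwise the upper bound is trivial.

The $j$th moment of $e^{f(z,G)}$ under uniform $G$ is $(-1)^j\mathcal L_z^{(j)}(0)$. By the chain rule, for $j\le J$, the derivative $(\mathcal L_z^\circ\circ\psi)^{(j)}(0)$ is a polynomial of degree at most $j$ in

$$b^*=(\psi'(0),\dots,\psi^{(J)}(0)).$$

Its coefficients are known bounded measurable functions of $z$. The vector $b^*$ is the same for every $z$.

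Let $\mathcal I=[e^{-B},e^B]$ and $x_l=e^{-B}+l|\mathcal I|/J$ for $l=1,\dots,J$. By (5), the distribution function $F_z$ of $e^{f(z,G)}$ has density at most $e^B/\gamma$. Jackson's theorem in $L^1$ (DeVore & Lorentz, 1993) supplies polynomials $k_l$ of degree at most $J$ with

$$\int_{\mathcal I}|k_l(x)-\mathbf 1\{x\le x_l\}|\,dx\le C/J.$$

Their $L^1$ norms are bounded, so expansion in Legendre polynomials bounds their coefficients by $C^J$. In $\int k_l\,dF_z$, replace each moment by the corresponding chain-rule polynomial. This produces known polynomials $P_{z,l}(b)$ of degree at most $J$ in $b\in\mathbb R^J$. By (12) and the choice of $c_1$,

$$|P_{z,l}(b^*)-F_z(x_l)|\le C/J+(CJ)^J\varepsilon^c\le\beta/J \tag{13}$$

for a constant $\beta$. After enlarging $\beta$, the bound $\beta/J$ also holds at a nearby rational vector, which we again call $b^*$.

Let $\bar g$ be $g$ clipped to $[2\beta/J,1-2\beta/J]$. For $b\in\mathbb Q^J$, define

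$$e^{f_b(z,g)}=e^{-B}+\frac{|\mathcal I|}J\,\#\{l:P_{z,l}(b)<\bar g\}.$$

Then $|f_b|\le B$. The quantile function of $F_z$ is $g\mapsto e^{f(z,g)}$. By (13), at $b=b^*$ every $x_l<e^{f(z,\bar g-\beta/J)}$ is counted, and no $x_l\ge e^{f(z,\bar g+\beta/J)}$ is counted. The upper slope bound in (5) therefore gives

$$\sup_{z,g}|f_{b^*}(z,g)-f(z,g)|\le C/J.$$

**Counting candidates.** Any $M\ge J$ polynomials of degree at most $D$ in $J$ variables have at most $(8eDM/J)^J$ sign patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995). On any $k$ covariate points, the functions $f_b$ therefore take at most $(8ekJ)^J$ distinct vectors of values.

Keep one rational $b$ for each vector of values on the first part of the cohort, whose size we denote by $n_1$. One retained function $f_{b'}$ agrees with $f_{b^*}$ on that sample.

Suppose a countable class of sets has at most $\Pi$ traces on any $2n_1$ points. For $y\ge8/n_1$, the probability that some member of probability greater than $y$ misses the sample is at most $2\Pi\,2^{-yn_1/2}$ (Blumer et al., 1989). Apply this to the sets $\{f_b\ne f_{b^*}\}$ and integrate over $y$. The expected probability of $\{f_{b'}\ne f_{b^*}\}$ is then at most $CJ\log n/n$. Running steps 2 and 3 on the retained functions, Lemma 2 gives

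$$\mathcal R(\widehat S)\le C\big(J^{-2}+J\log n/n\big).$$

This is the claimed upper bound.

**The lower bound $n^{-2/3}$.** Take $(Z,G)$ uniform, $h_0=1$, and no censoring before $\tau$. Choose a linear profile $q_*$ with slope in $(\gamma,\bar\gamma)$ and norm less than $B$. Divide $[0,1]$ into intervals of length $h\asymp n^{-1/3}$. On each interval, either add or omit a smooth bump of height $\delta=ch$. For small $c$, every resulting profile $q$ satisfies (5) and the bound $B$. Set $f(z,\cdot)=q$.

Use the single teacher $S^e(t\mid z)=\mathcal L_{q_*}(t)$, where $\mathcal L_q$ is the transform of profile $q$. It is exact for $q$ with source baseline $A_q=\mathcal L_q^{-1}\circ\mathcal L_{q_*}$. We have $e^{-\delta}t\le A_q(t)\le e^\delta t$ and

$$A_q'(t)=\mathcal L_{q_*}'(t)/\mathcal L_q'(A_q(t))=1+O(\delta),$$

so this baseline is allowed. Neighbouring sample laws have divergence at most $Cnh\delta^2\le C$. Assouad's lemma gives risk at least $c\delta^2\asymp n^{-2/3}$.

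**Two indistinguishable profiles.** Suppose that two allowed profiles $q,\tilde q$ give reported predictions within $\varepsilon$ of each other when $A(t)=t$. Divide $[0,1]^d$ into $n$ sets of equal volume and assign either profile to each set. The teacher for $q$ serves every assignment, and neighbouring sample laws have bounded divergence. Assouad's lemma gives the lower bound $c\|q-\tilde q\|_{L^2(\nu)}^2$.

For $K$ fixed horizons, apply the constant-rank argument of Appendix B.4 to the polynomials of degree at most $K$ near $q_*$. It gives two distinct allowed profiles with equal predictions. This proves the final assertion of the theorem.

For whole curves with $\varepsilon>0$, let $J=\lceil C/\lambda(\varepsilon)\rceil$. The function $\operatorname{sign}\sin\{(J+1)\arccos x\}$ is constant on $J+1$ intervals and is orthogonal on $[-1,1]$ to all polynomials of degree less than $J$ (DeVore & Lorentz, 1993). Rescale it to the support of $e^{q_*(G)}$, and add a small fixed multiple of it to the density of that variable. Let $\tilde q$ be the logarithm of the resulting quantile function. It satisfies (5), because its slope is the reciprocal of $x$ times the density at $x=e^{\tilde q(g)}$.

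The two laws share their moments through order $J-1$. Their transforms on $[0,\tau]$ thus differ by at most $2(\tau e^B)^J/J!\le\varepsilon$. The difference of their distribution functions has slope $\pm c$ on $J+1$ intervals, so its $L^1$ norm is at least $c/J$. This norm equals the $L^1$ distance between the quantile functions. Hence $\|q_*-\tilde q\|_{L^2(\nu)}\ge c/J$, which gives the lower bound $c\lambda(\varepsilon)^2$. ∎
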